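\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\TG}{\operatorname{TG}}
\newcommand{\MES}{\operatorname{MES}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ep}{\varepsilon}

\title{Tail Gini Functional over Long Horizons:\\ Sign Reversal for Heavy-Tailed, Asymptotically Independent Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

The extreme value theory of the tail Gini functional and the marginal expected shortfall concerns one period, while systemic losses accumulate over many. We expand both measures for sums of $h$ i.i.d.\ daily losses as the level tends to zero, uniformly in $h$. We assume a bounded, regularly varying market density with tail index $\alpha>2$, mild moment conditions, and a regularly varying bound or equivalent for the daily marginal expected shortfall. The expansions reveal a reversal. Suppose that the daily losses are positively correlated, that the absolute asset loss has no heavier tail than the market loss, and that these two have a coefficient of tail dependence below one. Then, for large $h$, the tail Gini functional is negative on a range of levels spanning a power of $h$. The reversal persists under ergodic stochastic volatility with finite moments of all orders. It occurs at fixed small levels when $1<\alpha<2$ and the covariance is finite and positive. For i.i.d.\ losses with $\alpha>2$, under a second order condition, we give an estimator from daily data that is asymptotically normal at extreme levels inside the reversal range.

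\section{Introduction}

Systemic risk measures describe the loss $X$ of an asset when the loss $Y$ of the market is extreme. Let $F_2$ be the continuous distribution function of $Y$. The marginal expected shortfall of Acharya et al.\ (2017) and the tail Gini functional of Hou and Wang (2021), which builds on Furman et al.\ (2017), are
$$
\MES_p(X;Y)=\E\left(X\mid F_2(Y)>1-p\right),\qquad
\TG_p(X;Y)=\frac4p\operatorname{Cov}\left(X,F_2(Y)\mid F_2(Y)>1-p\right).
$$
The second is used as a measure of tail variability. It is positive whenever $\E(X\mid Y=y)$ is strictly increasing.

Under asymptotic dependence, estimators at extreme levels are due to Cai et al.\ (2015) and Hou and Wang (2021). Asymptotic independence is usually described by the coefficient $\eta<1$ of Ledford and Tawn (1996): both variables exceed their $(1-p)$-quantiles with probability of order $p^{1/\eta}$. Under integrability conditions, the two measures then grow like $p^{-\theta}$ when $\theta=1+\gamma_1-1/\eta>0$, where $\gamma_1$ is the extreme value index of $X$; see Das and Fasen-Hartmann (2018), Cai and Musta (2020) and Sun and Chen (2022). Wang, Chen and Li (2023) use this power law to extrapolate the tail Gini functional from an intermediate level. Zhong (2026) and Wang, Liu and Li (2026) study CoVaR in a similar setting.

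These results concern one fixed pair $(X,Y)$. In practice the pair is a sum over days. Wang, Chen and Li (2023) work with weekly losses, and stress tests use a month or more (Brownlees and Engle, 2017). Accordingly, let $(X_i,Y_i)$ be independent copies of $(X,Y)$, and put
$$
S_h=\sum_{i=1}^hX_i,\quad T_h=\sum_{i=1}^hY_i,\quad \TG_{p,h}=\TG_p(S_h;T_h),\quad \MES_{p,h}=\MES_p(S_h;T_h).
$$
For fixed $p$ and large $h$, the central limit theorem suggests scaling by $\sqrt h$. For fixed $h$ and small $p$, a few large daily losses dominate; see Das and Fasen-Hartmann (2023) for joint tails of such sums. Neither limit describes a long horizon together with an extreme level.

This paper treats all horizons and small levels at once, for a market loss with a bounded, regularly varying density. Between the two familiar regimes we find a third. Take positively correlated daily losses that satisfy the tail conditions of Corollary \ref{cor1}, with tail index $\alpha>2$ and $\eta<1$. On a range of levels spanning a power of $h$,
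\begin{equation}\label{rev}
\TG_{p,h}\sim-\frac{2}{2+\gamma_2}\,\frac{h\operatorname{Cov}(X,Y)}{Q_2(1-p/h)},
\end{equation}
where $Q_2$ is the quantile function of $Y$ and $\gamma_2=1/\alpha$. Thus, of two market crashes beyond such a level, the worse one is on average better for the asset. This happens even for a Gaussian copula with positive correlation. The right side of \eqref{rev} involves neither $\eta$ nor $\gamma_1$. Since power-law extrapolation preserves signs, it cannot reach this range from the moderate levels, where $\TG_{p,h}>0$.

Our proofs start from two known ideas. The first is that the tail of $T_h$ is the sum of a Gaussian term and a one-big-jump term; see Nagaev (1979), and Borovkov and Borovkov (2008) and Denisov et al.\ (2008) for local results. The second is the replacement of one summand, as in the zero bias transformation of Goldstein and Reinert (1997). The conditional law of the summands given a large sum is described in total variation by Armend\'ariz and Loulakis (2011) and Berger et al.\ (2023). That description does not give \eqref{rev}, because \eqref{rev} is of smaller order than the fluctuations $\sqrt h$ of $S_h$. The closest precedent for the reversal that we know is Denuit et al.\ (2025). They show, for fixed independent heavy-tailed variables, that the conditional mean of one of them given their sum can fail to increase. We are not aware of an earlier expansion of either systemic measure that is uniform in the horizon.

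Section \ref{sec2} contains the expansions and the reversal. Section \ref{sec3} gives examples, Section \ref{sec4} treats estimation, and Section \ref{sec5} contains the proofs. We write $\bar F_2=1-F_2$, and $u\sim v$ if $u/v\to1$. The standard normal density and survival function are $\varphi$ and $\bar\Phi$. We use Potter's bounds, Karamata's theorem and the uniform convergence theorem for regularly varying functions (Bingham et al., 1987, Section 1.5).

\section{Main results}\label{sec2}

We take $\E X=\E Y=0$. Centering leaves $\TG_{p,h}$ unchanged and shifts $\MES_{p,h}$ by $h\E X$. Put $\mu(y)=\E(X\mid Y>y)$.

\begin{assumption}\label{A1}
$Y$ has a bounded density $f$, regularly varying at $+\infty$ with index $-\alpha-1$, where $\alpha=1/\gamma_2>2$. For some $\delta\in(0,1]$, $\E|Y|^{2+\delta}<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
$\E\left(|X||Y|^{1+\delta}\right)<\infty$.
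\end{assumption}

\begin{assumption}\label{A3}
There are $a\in\mathbb R$ and a positive function $R$, regularly varying with index $\kappa<\alpha$, such that $\mu(y)/R(y)\to a$ as $y\to\infty$.
\end{assumption}

Assumption \ref{A1} holds for Student and Pareto laws with $\alpha>2$. Assumption \ref{A3} is the only condition on tail dependence. For $a>0$ it says that the daily marginal expected shortfall is regularly varying in $1/p$ with index
$$\theta=\kappa/\alpha.$$
In the setting of Cai et al.\ (2015) we have $\theta=\gamma_1$, and in that of Cai and Musta (2020) we have $\theta=1+\gamma_1-1/\eta$. The value $a=0$ is allowed, and then the assumption is only an upper bound. The loss $X$ may take both signs. We write
$$
c=\operatorname{Cov}(X,Y),\qquad \sigma^2=\operatorname{Var}(Y),\qquad \beta=c/\sigma^2 .
$$

\subsection{Expansion at all horizons}

Let $y=y(p,h)$ be the $(1-p)$-quantile of $T_h$, and define
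\begin{equation}\label{w}
z=\frac{y}{\sigma\sqrt h},\qquad A=\bar\Phi(z),\qquad B=h\bar F_2(y),\qquad w=\frac{B}{A+B}.
\end{equation}
One may think of $w$ as the share of crashes that are caused by a single day.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, as $p\to0$, uniformly in $h\ge1$, we have $p\sim A+B$ and
\begin{align}
\MES_{p,h}={}&(1-w)\beta y+w\left\{\mu(y)+\frac{\alpha c(h-1)}{y}\right\}+o\left((1-w)y+wR(y)+\frac{wh}{y}\right),\label{mes}\\
\TG_{p,h}={}&(1-w)^2\,\frac{ch}{y}+2w(1-w)\{\mu(y)-\beta y\}
+w^2\left\{\frac{2\theta}{2-\theta}\mu(y)-\frac{2c(h-1)}{(2+\gamma_2)y}\right\}\nonumber\\
&+o\left(\frac hy+w(1-w)y+wR(y)\right).\label{tg}
\end{align}
\end{theorem}

Formula \eqref{tg} has the form of a Gini decomposition into two strata (Yitzhaki and Schechtman, 2013). Its first term compares two gradual crashes, its second a gradual and a sudden crash, and its third two sudden crashes. In a sudden crash, the other $h-1$ days are only slightly affected by the conditioning. Together they contribute $\alpha c(h-1)/y$ to the expected loss of the asset. For $c>0$ this contribution decreases as the crash deepens.

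For fixed $h$, with $a\neq0$ and $\theta>0$, Theorem \ref{T1} reduces to the one-big-jump rule $\TG_{p,h}\sim h^\theta\TG_p(X;Y)$.

\subsection{Sign reversal}

Define
$$
y_h=\sigma\sqrt{(\alpha-2)h\log h},\qquad p_h=h\bar F_2(y_h),\qquad p_h^+=2(\alpha-2)p_h\log h .
$$
Both $p_h$ and $p_h^+$ equal $h^{1-\alpha/2+o(1)}$. When $a,c,\kappa>0$, define also $x_h\to\infty$ and $p_h^-$ by
$$
x_h\mu(x_h)\sim\frac{(2-\theta)\,ch}{\theta(2+\gamma_2)},\qquad p_h^-=h\bar F_2(x_h)=h^{1-\alpha/(1+\kappa)+o(1)}.
$$

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} hold with $c>0$ and $\kappa>0$. Fix $\ep\in(0,1)$, and let $h\to\infty$ and $p=p(h)\to0$.
\begin{enumerate}
\item[(i)] If $\kappa<1$ and $p\ge(1+\ep)p_h$, then
\begin{equation}\label{upper}
\TG_{p,h}=\frac c\sigma\sqrt{\frac{h}{2\log(1/p)}}\,(1+o(1))-2\beta y_h\frac{p_h}{p}\left(1-\frac{p_h}{p}\right)(1+o(1)).
\end{equation}
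\item[(ii)] If $p\le(1-\ep)p_h$, then, with $x=Q_2(1-p/h)$,
\begin{equation}\label{lower}
\TG_{p,h}=\TG_{p/h}(X;Y)-\frac{2ch}{(2+\gamma_2)x}+o\left(R(x)+\frac hx\right).
\end{equation}
\item[(iii)] Let $\kappa<1$. Then $\TG_{p,h}$ is eventually positive if $p\ge(1+\ep)p_h^+$, and eventually negative if $h^{1-\alpha/(1+\kappa)+\ep}\le p\le(1-\ep)p_h^+$. Relation \eqref{rev} holds if
\begin{equation}\label{range}
h^{1-\alpha/(1+\kappa)+\ep}\le p\le h^{1-\alpha/2-\ep}.
\end{equation}
\item[(iv)] Let $a>0$. If $\kappa<1$, then $\TG_{p,h}$ is eventually negative for $(1+\ep)p_h^-\le p\le(1-\ep)p_h^+$, and eventually positive for $p\le(1-\ep)p_h^-$. If $\kappa\ge1$, it is eventually positive for $p\le h^{1-\alpha/2-\ep}$.
\end{enumerate}
\end{theorem}

For $a>0$ and $0<\kappa<1$, the signs are therefore $+,-,+$ as the level decreases, and both changes are located to first order. The negative values are large. At $p=2p_h$ the functional is asymptotic to $-\beta y_h/2$, which exceeds the Gaussian term in \eqref{upper} in absolute value by a factor of order $\log h$. By \eqref{mes}, the marginal expected shortfall falls from $h^{1/2+o(1)}$ at $p_h^+$ to $h^{\kappa/(1+\kappa)+o(1)}$ at the more extreme level $p_h^-$.

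When the tails are comparable, asymptotic independence alone forces $\kappa<1$. No limit for the joint tail is needed.

\begin{corollary}\label{cor1}
Suppose that Assumption \ref{A1} holds, that $c>0$, and that for some $\eta\in(0,1)$, as $y\to\infty$,
$$
\PP(|X|>y)=O\left(\bar F_2(y)\right),\qquad \PP(|X|>y,\,Y>y)=O\left(\bar F_2(y)^{1/\eta}\right).
$$
Then the conclusions of Theorem \ref{T2}(iii) hold with $\kappa$ replaced by
$$\kappa_0=\max\{\eta,\ \alpha-(\alpha-1)/\eta\}<1.$$
\end{corollary}

\subsection{Stochastic volatility}

The reversal survives volatility clustering, and no mixing rate is needed. The next result covers, for example, lognormal volatility with long memory.

\begin{theorem}\label{T3}
Suppose that Assumptions \ref{A1}--\ref{A3} hold with $c>0$ and $0<\kappa<1$. Let $(V_i)$ be a positive, stationary and ergodic sequence, independent of $(X_i,Y_i)_{i\ge1}$, with $\E V_1^r<\infty$ for all $r\in\mathbb R$. If $h\to\infty$ and \eqref{range} holds, then
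$$
\TG_p\left(\sum_{i=1}^hV_iX_i;\sum_{i=1}^hV_iY_i\right)\sim-\frac{2ch}{(2+\gamma_2)Q_2(1-p/h)}\cdot\frac{\E V_1^2}{(\E V_1^\alpha)^{\gamma_2}}.
$$
\end{theorem}

\subsection{Infinite variance}

In this subsection we replace Assumptions \ref{A1}--\ref{A3} by the following one.

\begin{assumption}\label{A4}
$Y$ has a bounded density, regularly varying at $+\infty$ with index $-\alpha-1$, where $\alpha=1/\gamma_2\in(1,2)$. The ratio $F_2(-y)/\bar F_2(y)$ has a finite limit as $y\to\infty$.
\end{assumption}

Put $q_h=Q_2(1-1/h)$ and $K(u)=\E\{XI(Y>u)\}$ for $u\in\mathbb R$.

\begin{theorem}\label{T4}
Suppose that Assumption \ref{A4} holds. Fix $p\in(0,1)$ and let $h\to\infty$.
\begin{enumerate}
\item[(i)] If $\E|XY|<\infty$, then $(q_h/h)\TG_{p,h}\to c\,\Psi_1(p)$, where $\Psi_1(p)\sim-2p^{\gamma_2}/(2+\gamma_2)$ as $p\to0$.
\item[(ii)] Suppose that $\mu$ is eventually positive and regularly varying with index $\kappa\in(\alpha-1,\alpha)$, and that $K(-y)/K(y)$ has a finite limit as $y\to\infty$. Then $\TG_{p,h}/\mu(q_h)\to\Psi_2(p)$, where $\Psi_2(p)\sim2\theta p^{-\theta}/(2-\theta)$ as $p\to0$.
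\end{enumerate}
\end{theorem}

A finite positive covariance thus gives a reversal at every fixed small level, with growth $h^{1-\gamma_2+o(1)}$ in absolute value. In case (ii), where $\theta>1-\gamma_2$, the limit is positive at small levels and the growth is $h^{\theta+o(1)}$.

\section{Examples}\label{sec3}

\emph{A Pareto mixture.} In Model 1 of Wang, Chen and Li (2023), taken from Cai and Musta (2020), the daily pair equals $(Z_1,Z_3)$ or $(Z_2,Z_2)$, each with probability $1/2$. The $Z_i$ are independent Pareto variables with extreme value indices $a_1,a_2,a_1$. Let $a_2<a_1<1/2$ and $1/a_2-1/a_1<1$. Direct calculation gives $\alpha=1/a_1$ and
$$
c=\tfrac12\operatorname{Var}(Z_2)+\tfrac14(\E Z_1-\E Z_2)^2>0,\qquad \mu(y)\sim\frac{y^\kappa}{1-a_2},\qquad \kappa=1+\frac1{a_1}-\frac1{a_2}.
$$
Theorem \ref{T2} yields the following for their first two parameter settings.
\begin{center}
\begin{tabular}{lllll}
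\hline
$(a_1,a_2)$&$\alpha$&$\kappa$&$p_h^+$&$p_h^-$\\ \hline
$(0.35,0.3)$&$20/7$&$11/21$&$h^{-3/7+o(1)}$&$h^{-7/8+o(1)}$\\
$(0.4,0.35)$&$5/2$&$9/14$&$h^{-1/4+o(1)}$&$h^{-12/23+o(1)}$\\ \hline
\end{tabular}
\end{center}

\emph{The Gaussian copula.} Let $X$ and $Y$ have Student distributions with $\alpha>2$ degrees of freedom, and a Gaussian copula with correlation $r\in(0,1)$. The regression function is strictly increasing. Hence $c>0$, and the daily tail Gini functional is positive at every level. Two standard normal variables with correlation $\pm r$ both exceed $t>0$ with probability at most $e^{-t^2/(1+r)}$, as one sees by considering their sum. So Corollary \ref{cor1} applies with any $\eta\in((1+r)/2,1)$. The reversal occurs however close $r$ is to one.

\begin{remark}
The sign statements are asymptotic in $h$. They do not assert a reversal at a given short horizon, such as one week. The boundary case $\alpha=2$ and volatility with feedback, as in GARCH models, are not covered.
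\end{remark}

\section{Application to estimation}\label{sec4}

We observe $n$ i.i.d.\ daily pairs, not necessarily centered. We add the second order condition
\begin{equation}\label{H}
f(y)=C_0\,y^{-\alpha-1}\{1+O(y^{-\rho})\},\qquad y\to\infty,
\end{equation}
with $C_0>0$ and $\rho\in(0,1]$. This condition is unaffected by centering.

Let $\hat c$ and $\hat\sigma^2$ be the sample covariance and variance, and let $Y_{1,n}\le\dots\le Y_{n,n}$ be the order statistics. Following Hill (1975) and Weissman (1978), put
$$
\hat\gamma_2=\frac1{\hat\alpha}=\frac1k\sum_{i=1}^k\log\frac{Y_{n-i+1,n}}{Y_{n-k,n}},\qquad
d_n=\frac{kh}{np},\qquad \hat x=Y_{n-k,n}\,d_n^{\hat\gamma_2}.
$$
Put $\hat y_h=\hat\sigma\sqrt{(\hat\alpha-2)h\log h}$ and $\hat p_h=(hk/n)(\hat y_h/Y_{n-k,n})^{-\hat\alpha}$. These quantities are well defined with probability tending to one. Let $\widehat{\TG}_u$ be a one-period estimator of $\TG_u(X;Y)$, such as that of Wang, Chen and Li (2023). Define
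$$
\widetilde{\TG}_{p,h}=-\frac{2\hat ch}{(2+\hat\gamma_2)\hat x},\qquad
\widehat{\TG}_{p,h}=
\begin{cases}
\dfrac{\hat c}{\hat\sigma}\sqrt{\dfrac{h}{2\log(1/p)}}-\dfrac{2\hat c\,\hat y_h}{\hat\sigma^2}\,\dfrac{\hat p_h}{p}\left(1-\dfrac{\hat p_h}{p}\right),&p>\hat p_h,\\[3mm]
\widehat{\TG}_{p/h}+\widetilde{\TG}_{p,h},&p\le\hat p_h.
\end{cases}
$$

\begin{theorem}\label{T5}
Suppose that Assumptions \ref{A1}--\ref{A3} and \eqref{H} hold with $c>0$ and $0<\kappa<1$, and that $\E|X|^{2+\delta}<\infty$. As $n\to\infty$, let $h\to\infty$, $p\to0$ and $\log(h/p)=O(\log n)$. Let $k=\lfloor n^s\rfloor$ with $0<s<1$.
\begin{enumerate}
\item[(i)] Let $a>0$, and let $p/p_h^+$, $p/p_h$ and $p/p_h^-$ stay bounded away from one. Suppose that $\widehat{\TG}_{p/h}/\TG_{p/h}(X;Y)\to1$ in probability along those $n$ for which $p<p_h$. Then $\widehat{\TG}_{p,h}/\TG_{p,h}\to1$ in probability.
\item[(ii)] Suppose that \eqref{range} holds, $h\ge n^\ep$ and $np=O(h)$. There is $s_0>0$, depending on $\ep$ and the daily law, such that for $s<s_0$,
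$$
\frac{\sqrt k}{\log d_n}\left(\frac{\widetilde{\TG}_{p,h}}{\TG_{p,h}}-1\right)\stackrel d\to N(0,\gamma_2^2).
$$
\end{enumerate}
\end{theorem}

The condition $np=O(h)$ says that $p$ is an extreme level for the $n/h$ non-overlapping accumulated losses. Part (ii) requires no estimate of $\eta$, of $\gamma_1$ or of any other feature of the joint tail.

\section{Proofs}\label{sec5}

Let $g_h$ be the density of $T_h$ and $K_h(y)=\E\{S_hI(T_h>y)\}$, so that $K_1=K$. By symmetry and independence,
\begin{equation}\label{conv}
K_h(y)=h\,\E K(y-T_{h-1}).
\end{equation}
Since $\E X=0$, we have $K(u)=\E[X\{I(Y>u)-I(0>u)\}]$. Hence, if $\E|XY|<\infty$, then $K$ is integrable and $\int K=c$. Under Assumption \ref{A2} we also have $\int|u|^\delta|K(u)|\,du<\infty$.

For functions $L$ and $g$, define the bilinear form
$$
\Lambda_y(L,g)=2\int_y^\infty L(t)g(t)\,dt-L(y)\int_y^\infty g(t)\,dt .
$$
The variable $U=\int_{T_h}^\infty g_h$ is uniform, and $\TG_{p,h}=2p^{-2}\E\{S_h(p-2U)I(U<p)\}$. Write $p-2U=2(p-U)-p$. Fubini's theorem then gives
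\begin{equation}\label{bil}
\TG_{p,h}=\frac{2}{p^2}\Lambda_y(K_h,g_h),\qquad \MES_{p,h}=\frac{K_h(y)}p,\qquad y=y(p,h).
\end{equation}
These two identities do not use independence of the days.

Put $\bar K=R\bar F_2$. Karamata's theorem gives $yf(y)\sim\alpha\bar F_2(y)$ and
\begin{equation}\label{kar}
\Lambda_y(f,f)\sim-\frac{\bar F_2(y)^2}{(2+\gamma_2)y},\qquad
\Lambda_y(\bar K,f)=\left(\frac{\theta}{2-\theta}+o(1)\right)R(y)\bar F_2(y)^2 .
\end{equation}

\subsection{Two lemmas}

Here Assumptions \ref{A1}--\ref{A3} hold, $y$ is a free variable, and $z=y/(\sigma\sqrt h)$. Limits are taken as $z\to\infty$, uniformly in $h\ge1$. Note that $y\ge\sigma z\to\infty$. We write $\varphi_h$ for the $N(0,h\sigma^2)$ density, and $C,\ep'$ for positive constants that may change from line to line. The symbol $o^*(1)$ denotes a term that is $o(1)$ in general, and $O(z^{-\ep'})$ under \eqref{H}.

Fix $D\ge1$ so large that $y^{-D/4}=O(y^{-1}\min\{f(y),\bar K(y)\})$, and put $\xi=\delta/(6D)\le1/6$. We call $z^2\le D\log y$ the \emph{near zone}, and its complement the \emph{far zone}. For $t\ge(1-\xi)y$,
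\begin{equation}\label{gauss}
\varphi_h(t)\le y^{\delta/6}\varphi_h(y)\ \text{ in the near zone},\qquad \varphi_h(t)\le Cy^{-D/4}\ \text{ in the far zone}.
\end{equation}

The first lemma is a local theorem of Nagaev type. We prove it because the leading Gaussian terms cancel in \eqref{bil}, so that we need a rate for them.

\begin{lemma}\label{L1}
$g_h(y)=\varphi_h(y)\{1+O(y^{-\ep'})\}+hf(y)\{1+o^*(1)\}$.
\end{lemma}

\noindent\textbf{Proof.} Put $b=y^{1-\delta/6}$, $\pi_b=\bar F_2(b)=O(b^{-2-\delta})$ and $f_b(u)=f(u)I(u>b)$. Since $(1-\delta/6)(2+\delta)\ge2+\delta/2$,
\begin{equation}\label{small}
hb^{-2-\delta}=O(y^{-\delta/2}).
\end{equation}
For $0\le m\le h$ let $\nu_m(dx)=\PP(T_m\in dx,\ Y_1\le b,\dots,Y_m\le b)$, and let $g_h^0$ be the density of $\nu_h$. Then
\begin{equation}\label{dec}
g_h(y)=g_h^0(y)+\sum_{j=1}^h\binom hj\int f_b^{*j}(y-x)\,\nu_{h-j}(dx).
\end{equation}

\emph{Step 1: no large summand.} Let $\lambda=\min(z^2,D\log y)/y$, so that $\lambda b\le1$ for large $y$. Put $M(\lambda)=\E\{e^{\lambda Y}I(Y\le b)\}$. For $x\le1$ and $j=0,1,2$, the difference between $e^x$ and its Taylor polynomial of degree $j$ is $O(|x|^{j+\delta})$. Therefore
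$$
M(\lambda)=1+\tfrac12\sigma^2\lambda^2+O(b^{-2-\delta}),\quad M'(\lambda)=\sigma^2\lambda+O(b^{-1-\delta}),\quad M''(\lambda)=\sigma^2+O(b^{-\delta}).
$$
By \eqref{small}, $M(\lambda)^m=e^{m\sigma^2\lambda^2/2}\{1+O(y^{-\delta/2})\}$ for $m\le h$. Markov's inequality gives
\begin{equation}\label{cher}
\nu_m\big(((1-\xi)y,\infty)\big)\le
\begin{cases}2y^{\delta/6}e^{-z^2/2}&\text{in the near zone},\\ 2y^{-D/4}&\text{in the far zone}.\end{cases}
\end{equation}
The tilted density $\tilde f(x)=e^{\lambda x}f(x)I(x\le b)/M(\lambda)$ satisfies $\tilde f\le3f$, and
$$
g_h^0(y)=M(\lambda)^he^{-\lambda y}\tilde f^{*h}(y).
$$
In the far zone this is $O(y^{-D/4})=O(f(y)/y)$, and so is $\varphi_h(y)$.

In the near zone, $M(\lambda)^he^{-\lambda y}=e^{-z^2/2}\{1+O(y^{-\delta/2})\}$ and $h\ge y^2/(\sigma^2D\log y)$. The density $\tilde f^{*h}$ has mean $y+O(\sqrt h\,y^{-\delta/2})$ and variance $h\sigma^2\{1+O(y^{-\delta/2})\}$. Let $\chi$ be the characteristic function of $\tilde f$ after centering, and let $v$ be the variance of $\tilde f$. Since $\tilde f\le3f$ and $\tilde f\to f$ in $L^1$, we have, uniformly for large $y$,
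$$
\chi(t)=1-\tfrac12vt^2+O(|t|^{2+\delta}),\qquad \int|\chi|^2\le C,
$$
and $\sup_{|t|\ge t_0}|\chi(t)|$ is bounded away from one for each $t_0>0$. Fourier inversion shows that the standardized version of $\tilde f^{*h}$ is uniformly within $O(h^{-\delta/2})$ of $\varphi$. Hence $g_h^0(y)=\varphi_h(y)\{1+O(y^{-\delta/2})\}$.

\emph{Step 2: large summands.} Let $I_m=\int f_b(y-x)\,\nu_m(dx)$. By Chebyshev's inequality, $\PP(|T_m|>y/\sqrt z)\le1/z$. So the set $|x|\le y/\sqrt z$ has $\nu_m$-mass at least $1-h\pi_b-1/z$, and it contributes $f(y)\{1+o^*(1)\}$ to $I_m$. The remaining $x\le(1-\xi)y$ contribute $O(f(y)/z)$, by Potter's bounds. For $x>(1-\xi)y$ we use \eqref{cher} and
$$h\sup f_b=O(h\pi_b/b)=O(y^{-\delta/3}h^{-1/2}).$$
In both zones we obtain, uniformly in $m\le h$,
$$
hI_m=hf(y)\{1+o^*(1)\}+O(y^{-\delta/6})\varphi_h(y).
$$
The term $j=1$ of \eqref{dec} is $hI_{h-1}$. Among $j$ numbers with sum $u$, one is at least $u/j$. Thus Potter's bounds give
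$$
f_b^{*j}(u)\le2j^{\alpha+3}\pi_b^{j-1}f_b(u).
$$
The terms with $j\ge2$ therefore sum to at most
$$
h\max_mI_m\sum_{j\ge2}\frac{2j^{\alpha+3}(h\pi_b)^{j-1}}{j!}=O(y^{-\delta/2})\,h\max_mI_m .
$$
Together with Step 1, this proves the lemma. \hfill$\square$

\begin{lemma}\label{L2}
$K_h(y)=h\varphi_h(y)\{c+O(y^{-\ep'})\}+h(h-1)f(y)\{c+o^*(1)\}+h\bar K(y)\{a+o(1)\}$.
\end{lemma}

\noindent\textbf{Proof.} For $h=1$ this is Assumption \ref{A3}, since $\varphi_1=o(\bar K)$. For $h\ge2$, \eqref{conv} reads $K_h(y)/h=\int K(u)g_{h-1}(y-u)\,du$. We split the integral into three parts.

On $u>\xi y$ we have $|K(u)|\le C\bar K(y)$, and $K(u)/\bar K(y)\to a$ if $u/y\to1$. Since $T_{h-1}/y\to0$ in probability, this part equals $\bar K(y)\{a+o(1)\}$.

On $|u|\le\sqrt y$, Lemma \ref{L1} gives
$$
g_{h-1}(y-u)=\varphi_h(y)\{1+O(y^{-\ep'})\}+(h-1)f(y)\{1+o^*(1)\}.
$$
Indeed, in the near zone $\varphi_{h-1}(y-u)/\varphi_h(y)=1+O(y^{-1/2}\log y)$, and in the far zone both Gaussian terms are $O(f(y)/y)$. The integral of $K$ over this set is $c+O(y^{-\delta/2})$, and $K$ is integrable.

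On the remaining set, $y-u\ge(1-\xi)y$. Lemma \ref{L1}, \eqref{gauss} and $\varphi_{h-1}\le\sqrt2\varphi_h$ give
$$g_{h-1}(y-u)\le C\{y^{\delta/6}\varphi_h(y)+hf(y)\}.$$
The integral of $|K|$ over this set is $O(y^{-\delta/2})$. So this part is absorbed in the error terms. \hfill$\square$

\subsection{Proofs of the theorems}

\textbf{Proof of Theorem \ref{T1}.} For every $t$ we have $\inf_h\PP(T_h>t\sqrt h)>0$, by the central limit theorem and the unbounded support of $Y$. Thus $p\to0$ implies $z\to\infty$, uniformly in $h$.

By the lemmas, on $[y,\infty)$ we may write $g_h=g^G+g^J$ and $K_h=K^G+K^J$, where
\begin{align*}
g^G&=\varphi_h\{1+O(y^{-\ep'})\},& g^J&=hf\{1+o^*(1)\},\\
K^G&=h\varphi_h\{c+O(y^{-\ep'})\},& K^J&=h(h-1)f\{c+o^*(1)\}+h\bar K\{a+o(1)\}.
\end{align*}
Integration gives $p\sim A+B$. Since $h\varphi_h(y)\sim yA/\sigma^2$ and $hf(y)\sim\alpha B/y$, \eqref{mes} follows from \eqref{bil}. For \eqref{tg} we evaluate the four parts of $\Lambda_y(K_h,g_h)$.

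The expansion of Mills' ratio gives
$$
2\int_z^\infty\varphi(t)^2\,dt-\varphi(z)\bar\Phi(z)\sim\frac{\varphi(z)^2}{2z^3}\sim\frac{A^2}{2z}.
$$
Consequently
$$
\Lambda_y(K^G,g^G)=A^2\frac{h}{2y}\{c+o(1)\}+O\left(y^{-\ep'}z^2A^2\frac hy\right).
$$
The last term is $o(p^2h/y)$. In the near zone this holds because $z^2\le D\log y$. In the far zone it holds because $zA=O(y^{-D/2})=o(B)$.

Next, $\int_y^\infty|K^Gg^J|=O(h^2f(y)A)=O(ABh/y)=o(ABy)$. Hence
$$
\Lambda_y(K^G,g^J)=-ABy\{\beta+o(1)\}.
$$

The first summand of $K^J$ likewise contributes $o(ABy)$ to $\Lambda_y(K^J,g^G)$. For the second summand, the probability law proportional to $g^G$ on $(y,\infty)$ concentrates where $t/y\to1$, and $\bar K(t)/\bar K(y)$ is bounded for $t\ge y$. Hence
$$
\Lambda_y(K^J,g^G)=AB\{\mu(y)+o(R(y)+y)\}.
$$

Finally, \eqref{kar} gives
$$
\Lambda_y(K^J,g^J)=B^2\left\{\frac{\theta\mu(y)}{2-\theta}-\frac{c(h-1)}{(2+\gamma_2)y}+o\left(R(y)+\frac hy\right)\right\}.
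$$
Adding the four parts and multiplying by $2/p^2\sim2/(A+B)^2$ proves \eqref{tg}. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{T2}.} It suffices to consider subsequences along which $z^2/\log h\to\ell\in[0,\infty]$ and $p/p_h$ converges in $[0,\infty]$. If $\ell<\infty$, then $y=h^{1/2+o(1)}$, $A=h^{-\ell/2+o(1)}$ and $B=h^{1-\alpha/2+o(1)}$. If $\ell=\infty$, then $z^2/\log y\to\infty$. This leaves three cases.
\begin{enumerate}
\item[(a)] $\ell<\alpha-2$. Then $w$ and $p_h/p$ are $O(h^{-\ep'})$, and $z^2\sim2\log(1/p)$.
\item[(b)] $\ell=\alpha-2$. Then $y\sim y_h$, $w\sim p_h/p$ and $z^2\sim2\log(1/p)$.
\item[(c)] $\ell>\alpha-2$. Then $(1-w)z^2\to0$, $p\sim B$, $y\sim Q_2(1-p/h)$ and $\lim p/p_h<1$.
\end{enumerate}
In cases (a) and (b) with $\kappa<1$ we have $R(y)=o(h/y)$. Since $\beta y=z^2ch/y$, \eqref{tg} becomes
\begin{equation}\label{mid}
\TG_{p,h}=\frac{ch}y\left\{(1-w)^2-2w(1-w)z^2-\frac{2w^2}{2+\gamma_2}+o\left(1+w(1-w)z^2\right)\right\}.
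\end{equation}

If $p\ge(1+\ep)p_h$, we are in case (a) or (b), and $1-w$ is bounded away from zero. Thus $w=o(w(1-w)z^2)$, and \eqref{mid} gives (i). In case (a) the negative terms of both \eqref{mid} and \eqref{upper} are negligible.

If $p\le(1-\ep)p_h$, we are in case (c), and $w(1-w)y=o(h/y)$. By \eqref{bil} and \eqref{kar},
$$
\TG_{p/h}(X;Y)=\frac{2\theta}{2-\theta}\mu(x)+o(R(x)).
$$
Now \eqref{tg} gives (ii).

We turn to the signs, first for $\kappa<1$. Suppose that $\lim p/p_h>1$. The ratio of the second term of \eqref{upper} to the first is asymptotic to
\begin{equation}\label{ratio1}
\frac{p_h^+}{p}\left(1-\frac{p_h}p\right)\sqrt{\frac{2\log(1/p)}{(\alpha-2)\log h}} .
\end{equation}
Along any subsequence on which $p_h^+/p$ converges in $[0,\infty]$, this ratio has the same limit. This locates the sign change at $p_h^+$.

If $\lim p/p_h=1$, we are in case (b) with $w\to1$, and \eqref{mid} is eventually negative.

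If $\lim p/p_h<1$, we use \eqref{lower}. The condition $p\ge h^{1-\alpha/(1+\kappa)+\ep}$ implies $xR(x)=o(h)$, which gives \eqref{rev} and completes (iii). When $a>0$, the ratio of the first term of \eqref{lower} to the second is asymptotic to
\begin{equation}\label{ratio2}
\frac{x\mu(x)}{x_h\mu(x_h)},\qquad\text{while}\qquad \frac p{p_h^-}=\frac{\bar F_2(x)}{\bar F_2(x_h)}.
\end{equation}
By regular variation, this locates the sign change at $p_h^-$.

Finally, let $a>0$, $\kappa\ge1$ and $p\le h^{1-\alpha/2-\ep}$. Then $x\ge h^{1/2+\ep'}$, so $x\mu(x)/h\to\infty$ and \eqref{lower} is eventually positive. \hfill$\square$

\bigskip\noindent\textbf{Proof of Corollary \ref{cor1}.} Since $\E X^2<\infty$, the Cauchy--Schwarz inequality gives Assumption \ref{A2} with $\delta/2$ in place of $\delta$. We have $|K(y)|\le\int_0^\infty\PP(|X|>t,Y>y)\,dt$. On the intervals
$$(0,y^\eta],\qquad(y^\eta,y],\qquad(y,y^{1/\eta}],\qquad(y^{1/\eta},\infty),$$
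the integrand is bounded, up to a constant, by $\bar F_2(y)$, $\bar F_2(t)^{1/\eta}$, $\bar F_2(y)^{1/\eta}$ and $\bar F_2(t)$, respectively. Hence
$$|K(y)|\le y^{\eta-\alpha+o(1)}+y^{(1-\alpha)/\eta+o(1)},$$
that is, $|\mu(y)|\le y^{\kappa_0+o(1)}$. So Assumption \ref{A3} holds with $a=0$ and $R(y)=y^\kappa$ for every $\kappa\in(\kappa_0,1)$. Apply Theorem \ref{T2}(iii) with $\ep/2$ and with $\kappa$ close to $\kappa_0$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{T3}.} In this proof $g_h$ and $K_h$ refer to the weighted sums. Fix a small $\ep_1>0$ and $\kappa'\in(\kappa,1)$. We claim that, as $h\to\infty$, uniformly in $y$ with $y^{2-4\ep_1}\ge h$,
\begin{equation}\label{sv}
g_h(y)\sim hf(y)\,\E V_1^\alpha,\qquad
K_h(y)=h^2f(y)\{c\,\E V_1^2\,\E V_1^\alpha+o(1)\}+O\left(hy^{\kappa'}\bar F_2(y)\right).
\end{equation}

Take $0<\ep_2<\ep_1/2$, and let $\Omega$ be the event that $y^{-\ep_2}\le V_i\le y^{\ep_2}$ for all $i\le h$. Its complement has probability smaller than any power of $1/y$. Given $(V_i)$, the conditional versions of $g_h$ and $|K_h|$ are at most $C/V_1$ and $C\sum_iV_i$. By the Cauchy--Schwarz inequality, the complement of $\Omega$ is negligible in \eqref{sv}.

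Condition on $(V_i)$, and suppose that $\Omega$ occurs. The variables $V_iY_i$ are independent and centered, with total variance at most $y^{2-3\ep_1}$. Their densities $f_i(u)=f(u/V_i)/V_i$ are at most $Cy^{\ep_2}$. On $u\ge b:=y^{1-\ep_1}$ they satisfy Potter's bounds and the uniform convergence theorem, uniformly in $i$ and $(V_i)$. Chebyshev's inequality gives $\Pi:=\sum_i\int_b^\infty f_i\le y^{-\ep_1}$.

Since $e^x\le1+x+x^2$ for $x\le1$, any product of the truncated moment generating functions at $\lambda=1/b$ is at most $2$. So the sum over any nonempty set of indices, restricted to the event that no summand exceeds $b$, has tail at most $2e^{-t/b}$ and density at most $Cy^{\ep_2}e^{-t/b}$. For $t\ge y/4$ these bounds are smaller than any power of $1/t$.

Now decompose as in \eqref{dec}, according to the set of summands exceeding $b$, and evaluate at $t\ge y/2$. As in Step 2 of Lemma \ref{L1}, the singleton $\{i\}$ contributes $f_i(t)\{1+o(1)\}$. The sets of size $j\ge2$ contribute at most $Cj^{\alpha+2}\Pi^{j-1}/(j-1)!$ times the sum of the $f_i(t)$. Hence, for every nonempty $J\subset\{1,\dots,h\}$, the conditional density of $\sum_{i\in J}V_iY_i$ equals $\{1+o(1)\}\sum_{i\in J}f_i(t)$, uniformly in $t\ge y/2$.

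The conditional version of \eqref{conv} is the sum over $i$ of the convolutions of $V_iK(\cdot/V_i)$ with the density of $\sum_{j\ne i}V_jY_j$. Split each integral into $|u|\le\sqrt y$, $u>y/2$ and the rest. Since $\sqrt y/V_i\to\infty$, the total is
$$
\{c+o(1)\}\sum_{i\ne j}V_i^2f_j(y)+O\left(hy^{C\ep_2}\bar K(y)\right).
$$
For small $\ep_2$, the last term is $O(hy^{\kappa'}\bar F_2(y))$. By Potter's bounds and dominated convergence, $I(\Omega)f_j(y)/f(y)-V_j^\alpha\to0$ in $L^2$, uniformly in $j$. Taking expectations and using the mean ergodic theorem proves \eqref{sv}.

Choose $\ep_1$ and $\kappa'-\kappa$ small relative to $\ep$. By \eqref{range} and \eqref{sv}, the $(1-p)$-quantile $y$ lies in the range of \eqref{sv}. It satisfies $y\sim(\E V_1^\alpha)^{\gamma_2}Q_2(1-p/h)$ and $y^{\kappa'}=o(h/y)$. The theorem follows from \eqref{bil} and \eqref{kar}. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{T4}.} The variable $T_h/q_h$ converges to an $\alpha$-stable law with a positive, continuous density $g$ satisfying $g(x)\sim\alpha x^{-\alpha-1}$. Let $x_p$ be its $(1-p)$-quantile, so that $y/q_h\to x_p$.

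Gnedenko's local theorem states that, for summands with a bounded density, the densities of normalized sums with a stable limit converge uniformly (Ibragimov and Linnik, 1971, Theorem 4.3.1). So $q_hg_h(q_hx)$ and $\tilde g_h(x):=q_hg_{h-1}(q_hx)$ converge to $g(x)$ uniformly and, by Scheff\'e's lemma, in $L^1$.

In case (i), $K$ is integrable, and \eqref{conv} gives
$$
\frac{q_h}hK_h(q_hx)=\int K(u)\,\tilde g_h(x-u/q_h)\,du\to c\,g(x)
$$
uniformly in $x$. By \eqref{bil}, the claim holds with $\Psi_1(p)=2p^{-2}\Lambda_{x_p}(g,g)$. The behaviour of $\Psi_1$ at zero follows from \eqref{kar}, applied to $g$, and from $x_p\sim p^{-\gamma_2}$.

In case (ii), $K(q_hu)/K(q_h)$ converges to a function $K_\infty(u)$. It equals $u^{\kappa-\alpha}$ for $u>0$, and a multiple of $|u|^{\kappa-\alpha}$ for $u<0$. The convergence is uniform on $|u|\ge1$. It holds in $L^1[-1,1]$ by Karamata's theorem, because $K$ is bounded and $\kappa-\alpha>-1$. Since $hK(q_h)=\mu(q_h)$, we get
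$$
\frac{K_h(q_hx)}{\mu(q_h)}=\int\frac{K(q_hu)}{K(q_h)}\,\tilde g_h(x-u)\,du\to(K_\infty*g)(x)
$$
uniformly in $x$. So the claim holds with $\Psi_2(p)=2p^{-2}\Lambda_{x_p}(K_\infty*g,g)$. As $x\to\infty$, the part $|u|\le x/2$ of the convolution is $O(x^{\kappa-2\alpha})$, and the rest is asymptotic to $x^{\kappa-\alpha}$. Now apply \eqref{kar} with $R(x)=x^\kappa$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{T5}.} By \eqref{H},
$$\log Q_2(1-u)=\gamma_2\log\{C_0/(\alpha u)\}+O(u^{\rho\gamma_2}),$$
with or without centering. By R\'enyi's representation, $\hat\gamma_2=\gamma_2\bar E_k+O_{\PP}((k/n)^{\rho\gamma_2})$, where $\bar E_k$ is the mean of $k$ independent standard exponential variables. With $x=Q_2(1-p/h)$, we also have
\begin{equation}\label{weis}
\log(\hat x/x)=(\hat\gamma_2-\gamma_2)\log d_n+O_{\PP}\left(k^{-1/2}+(k/n)^{\rho\gamma_2}+(p/h)^{\rho\gamma_2}\right).
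\end{equation}
The Marcinkiewicz--Zygmund law gives $|\hat c-c|+|\hat\sigma-\sigma|=O_{\PP}(n^{-\ep'})$.

(i) Since $(\hat\gamma_2-\gamma_2)\log n\to0$ in probability, the ratios $\hat x/x$, $\hat y_h/y_h$ and $\hat p_h/p_h$ tend to one in probability. Hence the correct branch of $\widehat{\TG}_{p,h}$ is chosen with probability tending to one. Each main term of \eqref{upper} or \eqref{lower} is then estimated with vanishing relative error. By \eqref{ratio1} and \eqref{ratio2}, the ratio of the two main terms stays away from one, so they do not cancel. This proves (i).

(ii) Under \eqref{range} we have $y\sim x$, $z\ge h^{\ep'}$ and $yR(y)/h=O(h^{-\ep'})$. In the proof of Theorem \ref{T1}, all terms containing $g^G$ or $K^G$ are then smaller than any power of $1/h$. Under \eqref{H}, each $o^*(1)$ is $O(h^{-\ep'})$, and so is the relative error in the first relation of \eqref{kar}. Hence $p=h\bar F_2(y)\{1+O(h^{-\ep'})\}$, and
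$$
\TG_{p,h}=-\frac{2ch}{(2+\gamma_2)x}\{1+O(h^{-\ep'})\}.
$$
Recall that $h\ge n^\ep$ and $p/h=O(1/n)$. For small $s$, all the bias terms above, and $\hat c-c$, are therefore $o_{\PP}(k^{-1/2})$. Moreover $d_n\to\infty$ and $\log d_n=o(\sqrt k)$. By \eqref{weis},
$$
\frac{\sqrt k}{\log d_n}\log\frac{\widetilde{\TG}_{p,h}}{\TG_{p,h}}=-\gamma_2\sqrt k\,(\bar E_k-1)+o_{\PP}(1).
$$
The central limit theorem and the delta method finish the proof. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acharya, V. V., Pedersen, L. H., Philippon, T. and Richardson, M. (2017). Measuring systemic risk. \emph{Review of Financial Studies}, 30:2--47.

Armend\'ariz, I. and Loulakis, M. (2011). Conditional distribution of heavy tailed random variables on large deviations of their sum. \emph{Stochastic Processes and their Applications}, 121:1138--1147.

Berger, Q., Birkner, M. and Yuan, L. (2023). Collective vs.\ individual behaviour for sums of i.i.d.\ random variables: appearance of the one-big-jump phenomenon. arXiv preprint.

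Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Borovkov, A. A. and Borovkov, K. A. (2008). \emph{Asymptotic Analysis of Random Walks: Heavy-Tailed Distributions}. Cambridge University Press.

Brownlees, C. and Engle, R. F. (2017). SRISK: a conditional capital shortfall measure of systemic risk. \emph{Review of Financial Studies}, 30:48--79.

Cai, J.-J., Einmahl, J. H. J., de Haan, L. and Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. \emph{Journal of the Royal Statistical Society B}, 77:417--442.

Cai, J.-J. and Musta, E. (2020). Estimation of the marginal expected shortfall under asymptotic independence. \emph{Scandinavian Journal of Statistics}, 47:56--83.

Das, B. and Fasen-Hartmann, V. (2018). Risk contagion under regular variation and asymptotic tail independence. \emph{Journal of Multivariate Analysis}, 165:194--215.

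Das, B. and Fasen-Hartmann, V. (2023). Aggregating heavy-tailed random vectors: from finite sums to L\'evy processes. arXiv:2301.10423.

Denisov, D., Dieker, A. B. and Shneer, V. (2008). Large deviations for random walks under subexponentiality: the big-jump domain. \emph{Annals of Probability}, 36:1946--1991.

Denuit, M., Ortega-Jim\'enez, P. and Robert, C. Y. (2025). Conditional expectations given the sum of independent random variables with regularly varying densities. \emph{ASTIN Bulletin}.

Furman, E., Wang, R. and Zitikis, R. (2017). Gini-type measures of risk and variability: Gini shortfall, capital allocations, and heavy-tailed risks. \emph{Journal of Banking and Finance}, 83:70--84.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Annals of Applied Probability}, 7:935--952.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Annals of Statistics}, 3:1163--1174.

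Hou, Y. and Wang, X. (2021). Extreme and inference for tail Gini functionals with applications in tail risk measurement. \emph{Journal of the American Statistical Association}, 116:1428--1443.

Ibragimov, I. A. and Linnik, Yu. V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83:169--187.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Annals of Probability}, 7:745--789.

Sun, H. and Chen, Y. (2022). Extreme behaviors of the tail Gini-type variability measures. \emph{Probability in the Engineering and Informational Sciences}.

Wang, Z., Chen, L. and Li, D. (2023). Tail Gini functional under asymptotic independence. arXiv:2309.06428.

Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence. arXiv:2602.10484.

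Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{Journal of the American Statistical Association}, 73:812--815.

Yitzhaki, S. and Schechtman, E. (2013). \emph{The Gini Methodology}. Springer.

Zhong, Q. (2026). Estimations of extreme CoVaR and CoES under asymptotic independence. arXiv:2601.12031.

}
\end{document}
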